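# Testing a copula p.m.f. on an $r\times r$ table with unknown margins takes $r^2/\log r$ observations in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly positive bivariate probability mass function (p.m.f.) splits into two margins and a copula p.m.f. Kojadinovic and Martini (2024) proposed goodness-of-fit tests for the latter and calibrated them for a fixed table. We determine how many independent observations such a test needs on an $r\times r$ table. The level must hold for all margins, and the test must detect a fixed total variation distance between the true p.m.f. and the model built from the true margins. If the margins are known, or if the hypothesis is independence, $O(r)$ observations are known to suffice. We construct a copula p.m.f. that requires order $r^2/\log r$ observations, even when the margins are nearly uniform and the distance is close to one. We also construct a test showing that no strictly positive copula p.m.f. requires more. Over copula p.m.f.s with entries at least $\lambda$, the worst-case sample size has exact order $r\min\{r,\log(1/\lambda)\}/\log r$, provided $\lambda\le\exp(-r^\gamma)$ for a fixed $\gamma>0$.

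**MSC2010:** Primary 62H17; secondary 62C20, 62G10.

**Keywords:** copula p.m.f., goodness-of-fit tests, $I$-projections, matrix scaling, minimax lower bound, network flows.

## 1. Introduction

Let $p$ be the strictly positive p.m.f. of a random vector $(X,Y)$ whose components each take $r$ values, and suppose that $n$ independent copies of $(X,Y)$ are observed. Rescaling the rows and columns of $p$ produces a unique p.m.f. with uniform margins, which Geenens (2020) called the *copula p.m.f.* of $p$. Conversely, any strictly positive copula p.m.f. $u$ can be rescaled to have prescribed margins. One can therefore choose a model for $u$, estimate the margins separately and combine the two.

Kojadinovic and Martini (2024) developed inference for this approach, including chi-square-type tests of a hypothesized family of copula p.m.f.s. Geenens, Kojadinovic and Martini (2025) extended the asymptotic theory of the empirical copula p.m.f. to general finite supports and dimensions. In both works, $r$ and $p$ are fixed as $n\to\infty$. We ask how large $n$ must be for *any* test to have a guaranteed level and power. We measure the misfit of $u$ by the error it causes in the modeling approach: the total variation distance between $p$ and the rescaling of $u$ to the true margins of $p$.

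Existing results suggest that order $r$ observations should be enough. With known margins, the null hypothesis specifies one distribution on $r^2$ cells, and $O(r)$ observations suffice (Valiant and Valiant, 2017). With unknown margins and $u$ uniform, the problem is independence testing (Batu et al., 2001), for which the optimal order is again $r$ (Acharya, Daskalakis and Kamath, 2015; Diakonikolas and Kane, 2016). For a related hypothesis of quasi-independence, Seshadri and Ugander (2019) obtained lower bounds that grow like the square root of the number of cells. Moreover, margins and odds ratios are orthogonal parameters (Barndorff-Nielsen, 1978), so unknown margins cause no first-order loss for a fixed table.

Our first contribution is an example in which unknown margins almost square the required sample size. We construct two copula p.m.f.s and a set of nearly uniform margins. If any of these margins were known, a single observation would tell the two copula p.m.f.s apart with small error. Nevertheless, no test that holds its level for all nearly uniform margins has nontrivial guaranteed power with fewer than $cr^2/\log r$ observations. This is within a logarithmic factor of the cost of estimating an arbitrary $r\times r$ table.

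Our second contribution is a test that attains this order for every strictly positive copula p.m.f. and all margins. It also applies to parametric families satisfying a Lipschitz condition. The logarithmic gain comes from an inequality on paths in a randomly sampled flow.

Both bounds are quantitative in the smallest entry $\lambda$ of the copula p.m.f. A lower bound on this entry is also assumed by Kojadinovic and Martini (2024, Section 4.2.2) for pseudo-likelihood estimation. For a fixed separation, and for $\lambda\le\exp(-r^\gamma)$ with $\gamma>0$ fixed, the worst-case sample size has exact order
$$
\frac{r\,\min\{r,\log(1/\lambda)\}}{\log r}.
$$
When $\lambda$ is only polynomially small in $r$, $O(r\log^3r)$ observations suffice.

Section 2 defines the testing problem. Section 3 states the lower bound and describes the example. Section 4 presents the test and the matching upper bound, and Section 5 concludes. The proofs are in the appendices.

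## 2. $I$-projections and the testing problem

### 2.1. Notation

Let $\Gamma_+$ be the set of strictly positive $r\times r$ p.m.f.s, and write $p^{[1]},p^{[2]}$ for the margins of $p$. A generic cell $(i,j)$ is denoted by $e$. The norm $\|\cdot\|_1$ is entrywise, $d_{\rm TV}(p,q)=\|p-q\|_1/2$, and logarithms are natural.

A *scaling* of a strictly positive matrix $K$ is a matrix $(\alpha_i\beta_jK_{ij})$ with all $\alpha_i,\beta_j>0$. Given strictly positive margins $a$ and $b$, exactly one scaling of $K$ has these margins (Sinkhorn, 1967). It is the $I$-projection $\mathcal I_{a,b}(K)$, the minimizer of $\sum_eq_e\log(q_e/K_e)$ among p.m.f.s $q$ with margins $a$ and $b$ (Csiszár, 1975). We write $\mathcal U(K)$ when $a$ and $b$ are uniform. Throughout, a copula p.m.f. is an element of $\Gamma_+$ with uniform margins. For such a $u$, the set
$$
\mathcal P_u=\{p\in\Gamma_+:\mathcal U(p)=u\}
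$$
consists of the scalings of $u$ that are p.m.f.s.

If a p.m.f. $q$ is a scaling of $K$ and $\kappa=\min_eK_e/\max_eK_e$, then $q_{ij}q_{i'j'}\ge\kappa^2q_{ij'}q_{i'j}$. Summing over $i'$ and $j'$ gives
$$
q_{ij}\ge\kappa^2\,q^{[1]}_i\,q^{[2]}_j.\tag{2.1}
$$

### 2.2. The worst-case sample size

The misfit of a copula p.m.f. $u$ to $p\in\Gamma_+$ is
$$
\Delta_u(p)=d_{\rm TV}\big(p,\ \mathcal I_{p^{[1]},p^{[2]}}(u)\big).
$$
It vanishes if and only if $\mathcal U(p)=u$. For uniform $u$, it is the distance between $p$ and the product of its margins. Given a family $\mathcal J$ of copula p.m.f.s and $\varepsilon\in(0,1)$, we test
$$
H_0:\ \mathcal U(p)\in\mathcal J\qquad\text{against}\qquad H_1:\ \Delta_u(p)\ge\varepsilon\ \text{ for all }u\in\mathcal J.\tag{2.2}
$$
The data are $n$ independent observations from $p\in\Gamma_+$. Tests may be randomized, and their two error probabilities are suprema over the respective hypotheses.

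For $\lambda\in[0,r^{-2}]$, let $n^*(r,\lambda,\varepsilon)$ be the smallest $n$ with the following property: for every copula p.m.f. $u$ with entries at least $\lambda$, some test for $\mathcal J=\{u\}$ has both error probabilities at most $1/4$. We set
$$
\ell=\min\{r,\log(1/\lambda)\},
$$
so that $\ell=r$ when $\lambda=0$.

## 3. A lower bound for all tests

### 3.1. The bound and its consequences

The following result is proven in Appendix A.

**Proposition 3.1 (Lower bound).** *For each $\eta\in(0,1)$, there are $c>0$ and $r_0$ with the following property. If $r\ge r_0$ and $\ell\ge\log^3r$, there exist copula p.m.f.s $u$ and $v$ with entries at least $\lambda$, and finite sets $\mathcal Q_0\subset\mathcal P_u$ and $\mathcal Q_1\subset\mathcal P_v$, such that:*

1. *all marginal probabilities of all elements of $\mathcal Q_0\cup\mathcal Q_1$ lie in $[(1-\eta)/r,(1+\eta)/r]$;*
2. *$\Delta_u(p)\ge1-\eta$ for every $p\in\mathcal Q_1$;*
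3. *if $n\le c\,r\ell/\log r$, every test with rejection probability $\varphi$ satisfies*
$$
\max_{p\in\mathcal Q_0}\mathbb E_p\varphi+\max_{p\in\mathcal Q_1}\mathbb E_p(1-\varphi)\ge1-2/r .
$$

In particular, the bound applies to the chi-square-type tests of Kojadinovic and Martini (2024, Section 5), however they are calibrated.

**Remark 3.2 (Confidence sets).** Consider any parametric family containing $u$ and $v$, and a confidence set with coverage $1-\alpha$ for all margins. Apply Assertion 3 to the test that rejects when the set excludes $u$. If $n\le cr\ell/\log r$, then under some $p\in\mathcal Q_1$ the set contains both $u$ and $v$ with probability at least $1-2\alpha-2/r$. Yet if the margins of this $p$ were known, Assertion 2 would let one observation distinguish $u$ from $v$ with total error at most $\eta$. ∎

### 3.2. The example

Set
$$
M=\Big\lceil\frac7\eta\Big\rceil,\quad L=\Big\lfloor\frac{\ell}{10M}\Big\rfloor,\quad d=\lceil2\log r\rceil,\quad B=\Big\lfloor\frac r{8dM}\Big\rfloor,\quad J=\Big\lfloor\frac{r-8dB}L\Big\rfloor,\quad\mu=\frac JB .
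$$
Regard the $r$ categories as nodes, and an off-diagonal cell $(i,j)$ as an arc from $i$ to $j$. There are four kinds of nodes.

- There are $J$ *chains* of $L$ nodes each. A *chain arc* joins each node to the next one in its chain. Let $\mathcal C$ be the set of chain arcs.
- There are $B$ *ladders* of $d$ stages each. Stage $l$ of ladder $b$ has four *switches* $(b,l,y,z)$, with entry state $y\in\{0,1\}$ and exit state $z\in\{0,1\}$.
- Every switch $i$ has a *twin* $i^*$. The cells $(i,i^*)$ and $(i^*,i)$ are called twin cells. Their only purpose is to keep the margins nearly uniform.
- The remaining nodes, fewer than $L$, are *isolated*.

The following arcs are called *links*:

- from the last node of every chain to every switch $(b,1,0,z)$;
- from $(b,l,y,z)$ to $(b,l+1,z,z')$, for $l<d$;
- from every switch $(b,d,y,0)$ to the first node of every chain.

Given bits $x\in\{0,1\}^{B\times d}$, the switch $(b,l,y,z)$ is *on* if $z=y+x_{bl}$ modulo 2, and *off* otherwise. The switches that are on in a ladder form two paths, called track 0 and track 1 according to their initial state. Call $x$ *even* if $\sum_lx_{bl}$ is even for every $b$, and *odd* if it is odd for every $b$. For even $x$, each track 0 leads from the ends of the chains back to their beginnings. For odd $x$, no track does.

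Define a table $t^x$ and two strictly positive matrices $K$ and $K'$ as follows, where $\omega>0$ is a small number specified in Appendix A.

| Cell | $t^x$ | $K$ | $K'$ |
|---|---|---|---|
| diagonal cell of a chain node or isolated node | $1$ | $1$ | $1$ |
| twin cell | $1$ | $1$ | $1$ |
| diagonal cell of a switch | $\mu$ if on, $0$ if off | $1$ | $1$ |
| chain arc | $e^{-M}$ | $e^{M}$ | $e^{-M}$ |
| link | $0$ | $1$ | $\omega$ |
| any other cell | $0$ | $\omega$ | $\omega$ |

We take $u=\mathcal U(K)$ and $v=\mathcal U(K')$. For odd $x$, the table $t^x$ is a scaling of $K$ up to a negligible error. For even $x$, it is essentially a scaling of $K'$, whereas rescaling $K$ to its margins moves almost all the mass onto the chain arcs. To distinguish even from odd, one must observe all $d$ stages of some ladder.

Encoding parity by connectivity is a classical device (see, e.g., Furst, Saxe and Sipser, 1984). The chains exploit the sensitivity of matrix scaling along long cycles, which also underlies the non-robustness example of Malavolta et al. (2026). That example is deterministic and perturbs the matrix being scaled. Here the matrix is fixed and known, and the difficulty comes from the margins.

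**Remark 3.3.** The rate $N/\log N$ on $N$ cells is familiar from the estimation of entropy and support size (Valiant and Valiant, 2011). The mechanism here is different, since the tables $t^x$ have only $O(r)$ nonzero cells. Note also that flipping one bit in each ladder turns an even $x$ into an odd one. Each element of $\mathcal Q_1$ is thus within distance $O(1/\ell)$ of a null p.m.f. with slightly different margins. The lower bound concerns the misfit $\Delta_u$ at the true margins, and not the distance to the whole set $\mathcal P_u$. ∎

## 4. A test attaining the bound

### 4.1. The testing procedure

We first need an auxiliary confidence set for $p$ that is small whether or not the null hypothesis holds. Its construction, given in Appendix B, follows the strategy of Acharya, Daskalakis and Kamath (2015): estimate in chi-square divergence, then validate on fresh data.

**Lemma 4.1.** *There is an absolute constant $C_0$ such that the following holds. Let $u$ be a copula p.m.f., $r\ge2$, and let $k\ge1$ and $n_1\in[r,r^3]$ be integers. From $32kn_1$ observations, together with a further Poisson number of observations with mean $32kn_1$, one can construct a set $\mathcal R_u\subset\Gamma_+$ such that:*

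1. *if $p\in\mathcal P_u$, then $p\in\mathcal R_u$ with probability at least $1-e^{-4k}$;*
2. *for every $p\in\Gamma_+$, with probability at least $1-e^{-4k}$, all $q\in\mathcal R_u$ satisfy $\|q-p\|_1\le C_0(r\log r/n_1)^{1/2}$.*

Let $\mathcal J$ be finite and put $k=\lceil1+\log|\mathcal J|\rceil$. Discarding observations if necessary, assume $n\le r^3$. Set $n_1=\lfloor n/(256k)\rfloor$, $n_2=n/4$ and $\tau=r^{-6}$. The test is as follows.

1. Construct $\mathcal R_u$ for every $u\in\mathcal J$, using the same observations for all $u$.
2. Take a further Poisson number of observations with mean $n_2$, and let $N_e$ be the cell counts.
3. Accept $H_0$ if and only if there are $u\in\mathcal J$ and $q\in\mathcal P_u\cap\mathcal R_u$ such that $q_e\ge\tau$ whenever $N_e\ge1$.

If these steps require more than $n$ observations, the test accepts. It uses neither $\lambda$ nor $\varepsilon$.

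### 4.2. Paths in a sampled flow

The power of the test rests on the next result, proven in Appendix C. For weights $\phi$ on the arcs of a directed graph, $\phi^+(S)$ denotes the total weight of the arcs leaving the vertex set $S$.

**Proposition 4.2.** *Consider a directed graph with at most $V$ vertices whose arcs have independent Poisson multiplicities $A_e$ with means $\phi_e$. Let $W_0,W_1$ be disjoint nonempty vertex sets. Suppose that $\phi^+(S)\ge F>0$ whenever $W_0\subset S\subset W_1^c$. Then*
$$
\mathrm P(\text{no path of arcs with }A_e\ge1\text{ leads from }W_0\text{ to }W_1)\le\exp(-Fe^{-2V/F}).\tag{4.1}
$$
*Moreover, with $z=(F/2)e^{-4V/F}$, with probability at least $1-e^{-z/4}$, all such sets $S$ satisfy $A^+(S)>z$.*

A union bound over cuts would require $F$ of order $V$. The inequality (4.1) remains useful for $F$ of order $V/\log V$.

### 4.3. Level, power and optimality

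The next proposition and its first corollary are proven in Appendix D.

**Proposition 4.3 (Upper bound).** *For $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, there are $C$ and $r_0$ with the following property. Let $r\ge r_0$, and let $\mathcal J$ be a finite family of copula p.m.f.s with entries at least $\lambda$. Suppose that either*

*(i) $k\le r$ and $n\ge Cr(\ell+k\log^3r)$, or*

*(ii) $\ell\ge r^\gamma$, $k\le r^{\gamma/2}$ and $n\ge Cr\ell/\log r$.*

*Then the test of Section 4.1 has both error probabilities at most $1/10$ for (2.2).*

**Corollary 4.4 (Parametric families).** *Fix $\varepsilon$ and $\gamma$ as above, and $m,\kappa\ge1$. Let $\mathcal J=\{u^{[\theta]}:\theta\in\Theta\}$ have entries at least $\lambda$, where $\Theta\subset\mathbb R^m$ has diameter at most $r^\kappa$ and each map $\theta\mapsto\log u^{[\theta]}_e$ is $r^\kappa$-Lipschitz. For large $r$, both error probabilities for (2.2) can be made at most $1/4$ with $O\{r(\ell+\log^4r)\}$ observations. If $\ell\ge r^\gamma$, then $O(r\ell/\log r)$ observations suffice. The constants depend only on $\varepsilon,\gamma,m,\kappa$.*

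Combining Proposition 3.1, for $\eta=1-\varepsilon$, with Proposition 4.3, for $k=1$, gives our main conclusion.

**Corollary 4.5 (Worst-case sample size).** *Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. There are $c,C>0$ such that, for all large $r$ and all $\lambda\in[0,\exp(-r^\gamma)]$,*
$$
c\,\frac{r\min\{r,\log(1/\lambda)\}}{\log r}\ \le\ n^*(r,\lambda,\varepsilon)\ \le\ C\,\frac{r\min\{r,\log(1/\lambda)\}}{\log r}.
$$
*In particular, $n^*(r,0,\varepsilon)$ has exact order $r^2/\log r$. For large $r$ and every $\lambda\in[0,r^{-2}]$, one also has $n^*(r,\lambda,\varepsilon)\le Cr(\ell+\log^3r)$.*

## 5. Concluding remarks

We have determined the worst-case cost of testing a copula p.m.f. when the level must hold for all margins. Three comments delimit the result.

- The hard copula p.m.f.s have very small entries, and Corollary 4.5 shows that this cannot be avoided. For a null copula p.m.f. with polynomially small entries, unknown margins raise the order $r$ by at most a factor $\log^3r$.
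- For $\log^3r\le\ell\le r^{o(1)}$, our bounds differ by a factor $\log r$. We have not optimized the dependence on $\varepsilon$, and we have treated only square tables.
- The test establishes what is statistically possible. We make no claim about its computational cost or its behavior on small tables.

## Appendix A. Proof of Proposition 3.1

Throughout, $M\ge8$ is fixed and $r$ is large in terms of $M$, uniformly in $\ell\in[\log^3r,r]$. The definitions give
$$
(1-2/M)r\le JL\le r,\qquad 1/r\le\mu\le960M^2\,\frac{\log r}{\ell}=o(1).\tag{A.1}
$$
Set $R=7\log r$, $H=2ML+dR$ and $\omega=e^{-2H-3R}$. By (2.1), every entry of $u$ and $v$ is at least $(\omega e^{-M})^2/r^2$. This equals $\exp\{-8ML-O(\log^2r)\}$, which is at least $e^{-\ell}\ge\lambda$.

**The sets $\mathcal Q_0$ and $\mathcal Q_1$.** Let $x$ be odd. Define a height $h$ by:

- $h=2Ml$ at the $l$th node of a chain;
- $h=2ML+lR$ at stage $l$ of track 0;
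- $h=-(d+1-l)R$ at stage $l$ of track 1;
- $h=0$ at isolated nodes.

Then $|h|\le H$, and $h$ increases by $2M$ along chain arcs. It increases by at least $R$ along every link with no end at an off switch. For links returning to the chains, this holds because in an odd ladder it is track 1 that exits in state 0.

Choose row and column factors
$$
(\alpha_i,\beta_i)=\begin{cases}(e^{h_i},e^{-h_i})&\text{at chain nodes and isolated nodes},\\(\mu e^{h_i},e^{-h_i})&\text{at on switches},\\(e^{-H-R},e^{-H-R})&\text{at off switches},\end{cases}
$$
and put $(\alpha_{i^*},\beta_{i^*})=(1/\beta_i,1/\alpha_i)$ at twins.

On the support of $t^x$, we have $\alpha_i\beta_jK_{ij}=t^x_{ij}$. On links and on diagonal cells of off switches, this product is at most $e^{-R}$. It is also at most $e^{-R}$ where $K_{ij}=\omega$, because all factors are at most $e^{H+R}$. Thus $K$ has a scaling of the form
$$
t^x+E^x,\qquad0\le E^x_e\le r^{-7},\qquad E^x=0\text{ on the support of }t^x.\tag{A.2}
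$$
For even $x$, the same factors with $h\equiv0$ give a scaling of $K'$ of the form (A.2).

Let $p^x=(t^x+E^x)/Z_x$, where $Z_x$ is the normalizing constant. Define $\mathcal Q_0=\{p^x:x\text{ odd}\}\subset\mathcal P_u$ and $\mathcal Q_1=\{p^x:x\text{ even}\}\subset\mathcal P_v$.

**Assertion 1.** All row and column sums of $t^x+E^x$ lie in $[1,1+2e^{-M}]$. Hence $r\le Z_x\le(1+2e^{-M})r$. The assertion follows since $2e^{-M}\le\eta$.

**Assertion 2.** Let $x$ be even, and let $a$ and $a'$ be the margins of $p^x$. Among p.m.f.s with these margins, $q^*=\mathcal I_{a,a'}(u)=\mathcal I_{a,a'}(K)$ minimizes
$$
\Phi(q)=\sum_{i,j}q_{ij}\log\frac{q_{ij}}{a_iK_{ij}}.
$$

To build a competitor, send flow 1 along each chain and flow $\mu$ along each track 0. Send flow $1/B$ from the end of each chain to the start of each track 0, and from the end of each track 0 to the start of each chain. All the arcs used are chain arcs or links, because $x$ is even. At each node $i$ visited, inflow and outflow both equal $t^x_{ii}$.

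Add these flows to $t^x$ and set the diagonal entries of the visited nodes to zero. The resulting table $\tilde t$ has the margins of $t^x$ and vanishes where $K_e=\omega$. Put $\tilde q=(\tilde t+E^x)/Z_x$. Since $\tilde q_{ij}\le a_i$, (A.1) gives
$$
\Phi(q^*)\le\Phi(\tilde q)\le-M\frac{J(L-1)}{Z_x}+r^{-5}\log\frac1\omega\le-M+3+o(1).\tag{A.3}
$$

For a lower bound, replace the entries of $K$ on $\mathcal C$ by 1, and let $s_i$ be the row sums of the resulting matrix. The log-sum inequality in each row gives
$$
\Phi(q^*)\ge-Mq^*(\mathcal C)-\sum_ia_i\log s_i .
$$
We have $s_i\le5$, except at the $J$ chain ends and the $2B$ switches $(b,d,y,0)$, where $s_i\le r$. Therefore
$$
\sum_ia_i\log s_i\le\log5+\frac2r(J+2B)\log r\le2 .
$$
Together with (A.3), this yields $q^*(\mathcal C)\ge1-6/M$. Since $p^x(\mathcal C)\le e^{-M}\le1/M$, we obtain $\Delta_u(p^x)\ge1-7/M\ge1-\eta$.

**Assertion 3.** The total mass $T\ge r$ of $t^x$ does not depend on $x$. Draw $x$ uniformly among the odd arrays, or uniformly among the even arrays, and then draw $n$ observations from $t^x/T$.

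Each observation can be generated by first drawing a label whose law does not depend on $x$. The label is either a cell other than the diagonal cell of a switch, or a triple $(b,l,y)$. Each triple has probability $\mu/T$. In the second case, the observation reveals the bit $x_{bl}$ and nothing else.

Suppose that the labels miss at least one stage of every ladder. The revealed bits are then independent and uniform under both priors. The two laws of the sample are therefore at total variation distance at most
$$
\mathrm P(\text{all }d\text{ stages of some ladder are hit})\le B\,(2n\mu/T)^d .
$$
By (A.1), we can choose $c=c(M)\le1$ so that $n\le cr\ell/\log r$ implies $2n\mu/T\le e^{-1}$. The last display is then at most $re^{-d}\le1/r$. Replacing $t^x/T$ by $p^x$ changes each law by at most $nr^{-5}\le r^{-3}$. The two mixtures are thus within distance $2/r$, which proves the assertion. ∎

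## Appendix B. Proof of Lemma 4.1

We first construct one ball, and then repeat the construction.

**Estimation.** Let $Z_1,Z_2,\dots$ be the observed cells, and $S_j$ the vector of row and column counts of $Z_1,\dots,Z_j$. Let $b_e$ be the contribution of cell $e$ to this vector. For $p\in\mathcal P_u$, the conditional law $\pi_j(\cdot\mid s)$ of $Z_j$ given $S_j=s$ depends only on $u$. For any data, define
$$
p^-_e=\pi_{n_1}(e\mid S_{n_1}),\qquad p^+_e=\pi_{n_1+1}(e\mid S_{n_1}+b_e).
$$
The first is a p.m.f., and the second is a version of Laplace's add-one rule. Put $G=\{e:p^+_e\le4p^-_e\}$ and $\nu=p^+\mathbf 1_G$, so that $\|\nu\|_1\le4$. Define
$$
Q=n_1\sum_{e\in G}\frac{(p_e-\nu_e)^2}{\nu_e+r^{-2}}+n_1\,p(G^c).
$$
For every $p$, the Cauchy–Schwarz inequality gives
$$
\|p-\nu\|_1^2\le6Q/n_1.\tag{B.1}
$$

Suppose now that $p\in\mathcal P_u$. Let $P_j$ be the law of $S_j$, and set $t_e=p_e/p^+_e$. Bayes' formula gives $t_e=P_{n_1+1}(S_{n_1}+b_e)/P_{n_1}(S_{n_1})$, so $\mathbb Et_e\le1$. Writing $I$ for mutual information,
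$$
\mathbb E\sum_ep^-_e\log\frac{p^-_e}{p_e}=I(Z_{n_1};S_{n_1}),\qquad-\mathbb E\sum_ep_e\log t_e=I(Z_{n_1+1};S_{n_1+1}).
$$
As the $Z_i$ are independent and identically distributed, $jI(Z_j;S_j)$ is at most the entropy of $S_j$, and hence at most $2r\log(j+1)$. Both informations are thus at most $8r\log r/n_1$.

Let $\Xi_e=(\sqrt{p^-_e}-\sqrt{p_e})^2+p_e(\sqrt{t_e}-1)^2$. We use that squared Hellinger distance is bounded by relative entropy, and that $(\sqrt t-1)^2\le t-1-\log t$. These give $\mathbb E\sum_e\Xi_e\le16r\log r/n_1$. There are three cases.

- If $e\in G$ and $t_e\ge1/16$, then $(p_e-p_e^+)^2/p_e^+=p_e(\sqrt{t_e}-1)^2(1+t_e^{-1/2})^2\le25\,\Xi_e$.
- If $e\in G$ and $t_e<1/16$, then $\sqrt{p_e^-}-\sqrt{p_e}\ge\sqrt{p_e^+}/4$. Hence $(p_e-p_e^+)^2/p_e^+\le p^+_e\le16\,\Xi_e$.
- If $e\notin G$, then $p^+_e>2p_e$ or $p^-_e<p_e/2$. Hence $p_e\le12\,\Xi_e$.

Consequently,
$$
\mathbb EQ\le400\,r\log r\qquad\text{for }p\in\mathcal P_u.\tag{B.2}
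$$

**Validation.** Let $p$ be arbitrary, and condition on the first sample. Take independent Poisson counts $N'_e$ with means $n_1p_e$. Put $y_e=n_1(\nu_e+r^{-2})\ge1/r$ and
$$
T=\sum_{e\in G}\frac{(N'_e-n_1\nu_e)^2-N'_e}{y_e}+\sum_{e\notin G}N'_e .
$$
Then $\mathbb ET=Q$. With $d_e=n_1|p_e-\nu_e|$, we have $n_1p_e\le y_e+d_e$, and so
$$
\begin{aligned}
\operatorname{var}T&=\sum_{e\in G}\frac{2(n_1p_e)^2+4n_1p_ed_e^2}{y_e^2}+n_1p(G^c)\\
&\le4r^2+4rQ+4Q+4\sqrt r\,Q^{3/2}\le16\sqrt r\max(r,Q)^{3/2}.
\end{aligned}
$$
Let $\vartheta=C'r\log r$ for a large absolute constant $C'$. By Chebyshev's inequality, $\mathrm P(T>2\vartheta)\le1/8$ if $Q\le\vartheta$, and $\mathrm P(T\le2\vartheta)\le1/8$ if $Q\ge4\vartheta$. By (B.2), $\mathrm P(Q>\vartheta)\le1/8$ when $p\in\mathcal P_u$.

If $T\le2\vartheta$, output the closed $\|\cdot\|_1$-ball of radius $(24\vartheta/n_1)^{1/2}$ around $\nu$. Otherwise, output the empty set. By (B.1), for $p\in\mathcal P_u$ the output contains $p$ with probability at least $3/4$. For every $p$, it is empty or contains $p$ with probability at least $3/4$.

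**Repetition.** Repeat this independently $32k$ times, and let $\mathcal R_u$ consist of the $q\in\Gamma_+$ lying in more than half of the outputs. By Hoeffding's inequality, each of the two properties above holds for more than half of the outputs with probability at least $1-e^{-4k}$. This gives Assertion 1. On the second event, every $q\in\mathcal R_u$ shares a ball with $p$, which gives Assertion 2. ∎

## Appendix C. Proof of Proposition 4.2

Merge $W_0$ into a source and $W_1$ into a sink. By the max-flow min-cut theorem, there is an acyclic flow of value $F$ bounded by $\phi$. Decreasing the means increases the probability in (4.1), so we may assume that $\phi$ is this flow. List the vertices carrying flow in topological order $0,1,\dots,N+1$, with the source first, the sink last and $N\le V$. Let $f_j$ be the flow through $j$.

Define $\psi_{N+1}=1$ and, by backward induction,
$$
\psi_j=e^{-2/f_j}\sum_{j'}\frac{\phi_{jj'}}{f_j}\psi_{j'}\le1,\qquad1\le j\le N.
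$$
The Markov chain started at 0 with transition probabilities $\phi_{ij}/f_i$ visits $j$ with probability $f_j/F$. Jensen's inequality therefore gives
$$
\sum_j\phi_{0j}\psi_j=F\,\mathbb E\exp\Big(-\sum_{\substack{1\le j\le N\\j\text{ visited}}}\frac2{f_j}\Big)\ge Fe^{-2V/F}.\tag{C.1}
$$

Let $g(a,b)=-\log\{e^{-a}+(1-e^{-a})e^{-b}\}$. This function is symmetric, concave in each variable, and zero when either variable is zero. Hence $g(a,b)\ge ab\,g(f,f)/f^2$ for $a,b\in[0,f]$. Moreover,
$$
g(f,f)=f-\log(2-e^{-f})\ge f-(1-e^{-f})\ge\frac{f^2}{2+f}\ge fe^{-2/f},
$$
where the middle inequality is equivalent to $\tanh(f/2)\le f/2$. Thus
$$
g(a,b)\ge ab\,e^{-2/f}/f,\qquad a,b\in[0,f].\tag{C.2}
$$

Let $R_i$ indicate that $i$ can be reached from the source in the sampled graph, and set
$$
U_l=\sum_{i\le l<j}R_i\phi_{ij}\psi_j,\qquad0\le l\le N.
$$
Fix $l\ge1$ and condition on the multiplicities of the arcs with head before $l$. Put $a=\sum_{i<l}R_i\phi_{il}$ and $b=\sum_j\phi_{lj}\psi_j$. Both are at most $f_l$. We have $R_l=1$ with conditional probability $1-e^{-a}$, and $U_l-U_{l-1}=R_lb-a\psi_l$.

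By (C.2), $g(a,b)\ge a\psi_l$, so $(e^{-U_l})$ is a supermartingale. The sink is unreachable with probability $\mathbb Ee^{-U_N}\le e^{-U_0}$, and (C.1) proves (4.1).

For the second claim, return to the original means and delete each sampled copy of an arc independently with probability $1/2$. By (4.1) for $\phi/2$, no path remains with probability at most $e^{-z}$. If some admissible $S$ has $A^+(S)\le z$, then no path remains with conditional probability at least $2^{-z}$. Such an $S$ therefore exists with probability at most $2^ze^{-z}\le e^{-z/4}$. ∎

## Appendix D. Proofs of the results of Section 4.3

**Proof of Proposition 4.3.** We choose $C\ge1$ large in terms of $\varepsilon$ and $\gamma$, and then take $r$ large. Conditions (i) and (ii) are preserved when $n$ is replaced by $\min(n,r^3)$, and each implies $r\le n_1\le r^3$. By Chebyshev's inequality, the procedure asks for more than $n$ observations with probability at most $2/n$. We analyze it with an unlimited supply and add $2/n$ to the errors.

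Under $H_0$, the choice $q=p$ leads to acceptance except with probability $e^{-4}+n_2r^2\tau\le e^{-4}+1/r$. This proves the bound on the level.

Let $p$ satisfy $H_1$. The radius in Lemma 4.1 is at most $\delta=C_1(kr\log r/n)^{1/2}$, with $C_1$ absolute. Hence
$$
\delta\le\frac{C_1}{\sqrt C\,\log r}\ \text{ in case (i)},\qquad\delta\le C_1r^{-\gamma/4}\log r\ \text{ in case (ii)}.\tag{D.1}
$$
We prove the following claim for each $u\in\mathcal J$.

*Claim. With probability at least $1-e^{-4k}$, there is no $q\in\mathcal P_u$ such that*
$$
\|q-p\|_1\le\delta\qquad\text{and}\qquad q_e\ge\tau\ \text{ whenever }N_e\ge1.\tag{D.2}
$$

Given the claim, Lemma 4.1 and a union bound show that the test accepts with probability at most $2|\mathcal J|e^{-4k}+2/n\le1/10$.

*Step 1: a circulation and its sample.* Put $q^*=\mathcal I_{p^{[1]},p^{[2]}}(u)$ and $w_e=|p_e-q^*_e|$. Form a directed graph whose $2r$ vertices are the rows and the columns. A cell with $p_e>q_e^*$ gives a *positive* arc from its row to its column. A cell with $p_e<q_e^*$ gives a *negative* arc from its column to its row.

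Since $p$ and $q^*$ have the same margins, $w$ is a circulation: $w^+(S)=w^+(S^c)$ for all $S$. The positive arcs have total weight $\Delta_u(p)\ge\varepsilon$.

Define independent Poisson multiplicities $A_e$ with means $n_2w_e$ as follows. On positive arcs, thin $N_e$, so that $A_e\le N_e$. On negative arcs, use independent auxiliary variables. Let $\Omega_0$ be the event that $A_e=0$ for all negative arcs with $w_e<\tau$. It is independent of $(N_e)$ and has probability at least $1/2$.

*Step 2: well-connected parts.* We use the decomposition underlying the sparsifiers of Benczúr and Karger (2015). Put $\zeta=\varepsilon/(16r)$ and ignore orientations. Starting from the whole vertex set, repeatedly split a part whose induced graph has a cut of weight less than $\zeta$. There are fewer than $2r$ splits, so the arcs between final parts have total weight at most $\varepsilon/8$. Call the other arcs *inner*.

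Let $\sigma(S)$ be the weight of the inner arcs with exactly one end in $S$. Then
$$
\sigma(S)\le2w^+(S),\qquad\text{and}\qquad\sigma(S)=0\ \text{ or }\ \sigma(S)\ge\zeta .
$$
Let $W$ be the union of the parts split by $S$, and call $(S\cap W,W\setminus S)$ the *trace* of $S$. The trace determines $\sigma(S)$.

By the cut-counting theorem of Karger and Stein (1996), a weighted graph with $V$ vertices and minimum cut at least $\zeta$ has at most $V^{2j}$ cuts of weight at most $j\zeta$, for each integer $j\ge1$. Summing over the nonempty proper subsets $S'$ of one part, we get
$$
\sum_{S'}(2r)^{-6\sigma(S')/\zeta}\le\sum_{j\ge1}2(2r)^{2(j+1)-6j}\le\frac1{2r}.
$$
Multiplying over the parts shows that the sum of $(2r)^{-6\sigma/\zeta}$ over all traces is at most $(1+1/(2r))^{2r}\le3$. Hence at most $3(2r)^{6s/\zeta}$ traces have $\sigma\le s$.

*Step 3: the sample crosses all substantial cuts.* Put $\sigma_0=\varepsilon^2/(256\ell)$. Let $\rho=1/4$ in case (i) and $\rho=r^{-\gamma/6}$ in case (ii). Let $\Omega_1$ be the event that
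$$
A^+(S)\ge\rho\,n_2\,\sigma(S)\qquad\text{for all }S\text{ with }\sigma(S)\ge\sigma_0.\tag{D.3}
$$
If $n_2\sigma(S)\ge160r$, then $A^+(S)$ is Poisson with mean at least $n_2\sigma(S)/2\ge80r$. It falls below half its mean with probability at most $e^{-10r}$. A union bound over the $4^r$ sets gives (D.3) for all such $S$, except with probability $e^{-8r}$. In case (i), we have $n_2\sigma_0\ge160r$ for large $C$, so no other sets need be considered.

In case (ii), consider the sets with $\sigma_0\le\sigma(S)<160r/n_2$. By Step 2, they have at most $\exp\{O(r^{1-\gamma}\log^2r)\}$ traces. If $(W_0,W_1)$ is such a trace and $W_0\subset S'\subset W_1^c$, then $\sigma(S')\ge\sigma_0$. Proposition 4.2 thus applies with $V=2r$ and $F=n_2\sigma_0/2$.

For large $C$, we have $F\ge64r/(\gamma\log r)$, so that $z\ge r^{1-\gamma/8}/\log r$. Taking a union bound over the traces, except with probability $e^{-z/8}$, all the sets under consideration satisfy
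$$
A^+(S)>z\ge\frac{r^{-\gamma/8}}{160\log r}\,n_2\sigma(S)\ge\rho\,n_2\sigma(S).
$$

*Step 4: orderings.* For a total order on the vertices, let $E_\prec$ be the set of arcs that go upward. A Poisson variable with mean $\xi$ exceeds $2\xi+t$ with probability at most $e^{-t}$. There are at most $(2r)^{2r}$ orders. Hence the event $\Omega_2$ that
$$
\sum_{e\in E_\prec}A_e\le2n_2\sum_{e\in E_\prec}w_e+3r\log r\qquad\text{for every order}\tag{D.4}
$$
has probability at least $1-e^{-8r}$. In both cases (i) and (ii), we conclude that $\mathrm P(\Omega_1^c\cup\Omega_2^c)\le e^{-4k}/2$.

*Step 5: no $q$ satisfies (D.2) on $\Omega_0\cap\Omega_1\cap\Omega_2$.* Suppose that one does. As $q$ is a scaling of $q^*$, there is a function $h$ on the vertices with
$$
\log(q_{ij}/q^*_{ij})=h(\text{row }i)-h(\text{column }j).
$$
Let $S_t=\{h\le t\}$. We bound $\int A^+(S_t)\,dt$ from above and from below.

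If $h$ does not decrease along an arc $e$, then $q^*_e$ lies between $p_e$ and $q_e$, so $w_e\le|q_e-p_e|$. Such arcs therefore have total weight at most $\delta$.

Along an arc with $A_e\ge1$, the function $h$ increases by at most $\log(1/\tau)=6\log r$. For a positive arc, the increase is $\log(q^*_e/q_e)$, and $q_e\ge\tau$ by (D.2). For a negative arc, it is $\log(q_e/q^*_e)$, and $q_e^*\ge w_e\ge\tau$ on $\Omega_0$. Applying (D.4) to an order that sorts $h$ gives
$$
\int A^+(S_t)\,dt\le6\log r\,(2n_2\delta+3r\log r).\tag{D.5}
$$

For the lower bound, let $E_1$ be the set of inner positive arcs with $w_e\ge2\tau$ and $|q_e-p_e|\le w_e/2$. Its weight is at least $\varepsilon-\varepsilon/8-2r^2\tau-2\delta\ge\varepsilon/2$. For $e\in E_1$, we have $q_e\ge q^*_e+w_e/2$. Thus $h$ decreases along $e$ by
$$
\log(q_e/q^*_e)\ge1-q_e^*/q_e\ge w_e/(2p_e).
$$
Let $\sigma_1(t)\le\sigma(S_t)$ be the weight of the arcs of $E_1$ with exactly one end in $S_t$. By the Cauchy–Schwarz inequality,
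$$
\int\sigma_1(t)\,dt\ge\sum_{e\in E_1}\frac{w_e^2}{2p_e}\ge\frac{\varepsilon^2}8 .
$$

We show that the levels $t$ with $\sigma(S_t)<\sigma_0$ contribute at most $\varepsilon^2/16$ to this integral. If $\ell=r$, then $\sigma_0\le\zeta$, so these levels have $\sigma(S_t)=0$ and contribute nothing.

Otherwise, $\ell=\log(1/\lambda)\ge2\log r$. Every row and column incident to $E_1$ has marginal probability at least $\tau$ under both $q$ and $q^*$. By (2.1), $q_{ij}$ and $q^*_{ij}$ are at least $\lambda^2\tau^2$ for any such row $i$ and any such column $j$. The values of $h$ at $i$ and $j$ thus differ by at most $2\ell+12\log r\le8\ell$. It follows that $\sigma_1$ vanishes outside an interval of length $16\ell$. The contribution is then at most $16\ell\sigma_0=\varepsilon^2/16$.

Applying (D.3) on the remaining levels gives $\int A^+(S_t)\,dt\ge\rho\,n_2\varepsilon^2/16$. Combined with (D.5), this yields
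$$
\frac{\rho\,\varepsilon^2}{16}\le6\log r\,\Big(2\delta+\frac{3r\log r}{n_2}\Big).
$$
By (D.1), the right side is $O(C^{-1/2})$ in case (i) and $O(r^{-\gamma/4}\log^2r)$ in case (ii). Both contradict the inequality, for large $C$ and large $r$.

Finally, the event that some $q$ satisfies (D.2) depends only on $(N_e)$, so it is independent of $\Omega_0$. By Step 5, its intersection with $\Omega_0$ has probability at most $e^{-4k}/2$. Since $\mathrm P(\Omega_0)\ge1/2$, the claim follows. ∎

**Proof of Corollary 4.4.** Take an $r^{-\kappa-4}$-net of $\Theta$ with at most $(3r^{2\kappa+4})^m$ points, and apply Proposition 4.3 to the corresponding finite subfamily. For it, $k=O(\log r)$. Every alternative for $\mathcal J$ is an alternative for the subfamily.

If $p$ is a scaling of $u^{[\theta]}$, keep its row and column factors, replace $\theta$ by a nearest net point and renormalize. This gives a null p.m.f. for the subfamily within total variation distance $2r^{-4}$ of $p$. The test uses at most $r^3$ observations, so its level is at most $1/10+2/r\le1/4$. ∎
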